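\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\abs}[1]{\left|#1\right|}

\title[Reorganization needed for merging persistent formations]{Lower bounds on the reorganization needed for merging persistent multiagent formations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Persistent formations in $\R^d$ can be merged by adding edges only if they miss at most $D=d(d+1)/2$ degrees of freedom in total. We ask how far this condition can be relaxed when some agents may be released from their distance constraints. For every fixed $d\geq 2$, every list of numbers of missing degrees of freedom that violates the condition, and every large $n$, we construct persistent formations of $n$ agents each that cannot be merged unless $\Omega(n)$ agents are released, whatever edges and spare agents are added. They have bounded in-degree and out-degree at most $d+1$. We also determine the worst case in terms of the agents whose out-degree exceeds $d$. For two formations with at most $k$ such agents each, it is $\frac{D}{D+1}k+O_d(1)$ releases when spare agents may be added. In the plane it is $\frac34k+O(1)$, with or without spare agents.
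\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A group of autonomous agents can keep its shape by keeping some of its inter-agent distances constant. When each of these distances is entrusted to only one of the two agents concerned, the formation is described by a directed graph. This graph is \emph{persistent} if the efforts of the individual agents are enough to preserve the shape \cite{HADB,YHFAB}. An agent in $\R^d$ with fewer than $d$ constraints has some degrees of freedom (DOFs). A persistent formation has at most $D=d(d+1)/2$ of them in all, and the shortfall from $D$ is its number of \emph{missing} DOFs.

Hendrickx, Yu, Fidan and Anderson \cite{HYFA} determined which collections of persistent formations can be connected into one persistent meta-formation. In $\R^2$ this is possible exactly when at most 3 DOFs are missing in total. In $\R^3$ the threshold is 6, apart from two exceptional kinds of pairs \cite[Propositions 4 and 9]{HYFA}. Their standing assumption is that the formations are left as they are.

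It is natural to expect that a small relaxation of this assumption removes the obstruction. A formation misses at most $D$ DOFs, however large it is. If no agent has more than $d$ constraints, each missing DOF is recovered by deleting one redundant edge. On the line, no restriction on the degrees is even needed: a theorem of McCuaig \cite{McC} implies that persistent formations can always be merged once three agents per formation have been \emph{released}, that is, allowed to drop their constraints.

We show here that this expectation fails in every dimension $d\geq2$. For each possible number of missing DOFs, we build a persistent formation of bounded degree, with at most $d+1$ constraints per agent, in which not even one DOF can be recovered without releasing a constant fraction of the agents. A collection of such formations that violates the condition of \cite{HYFA} thus remains impossible to merge after any sublinear number of releases. This holds even if arbitrarily many edges and new \emph{spare} agents are added.

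The difficulty comes from the agents with more than $d$ constraints, which we call \emph{overloaded}. We determine, up to an additive constant per formation, how many releases they can make necessary when spare agents are available. For two formations with at most $k$ overloaded agents each, the answer is $\frac{D}{D+1}k+O_d(1)$, so that the constant is $3/4$ in $\R^2$ and $6/7$ in $\R^3$. The formations that attain this bound have unbounded degrees and size exponential in $k$. In $\R^2$ the answer is the same without spare agents. In $\R^3$ without spare agents, we only place the constant between $6/7$ and $1$.

Changes to the internal edges of a formation are studied in \cite{HFYAB}, for minimally persistent formations, which miss no DOF. Transfers of DOFs between agents are treated in \cite{YHFAB}. We know of no earlier lower bound on the number of releases that grows with the size of the formations. Our constructions borrow from other areas. The closed sets of Section \ref{sec:linear} are the quorums of a federated agreement system \cite{Maz}, and the sets meeting all of them are known there as blocking sets \cite{FHNS}. We use expander graphs in the way that is usual for fault-tolerant networks \cite{Upf}, and we use the robust acyclic graphs of Blocki and Cinkoske \cite{BC}, which build on Schnitger's grates \cite{Sch}.

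Section \ref{sec:review} collects the facts that we need on rigidity and persistence. Section \ref{sec:release} gives a criterion for merging with released agents, and a method for building persistent graphs in any dimension. The linear lower bound is proved in Section \ref{sec:linear}, and the bounds in terms of overloaded agents in Section \ref{sec:sharp}. Section \ref{sec:concl} lists what remains open. One combinatorial construction is deferred to the Appendix.

\section{Review of Rigidity and Persistence}\label{sec:review}

Unless stated otherwise, the dimension $d\geq2$ is fixed and $D=d(d+1)/2$. Note that $D\geq d+1$. Every formation, and every graph that we call rigid, is assumed to have at least $d+1$ vertices. Vertices are also called agents.

\subsection{Rigidity}

Give generic positions in $\R^d$ to the vertices. The \emph{rank} $r(F)$ of a set $F$ of edges is the rank of the corresponding rows of the rigidity matrix, and $F$ is \emph{independent} if $r(F)=\abs F$. Directions play no role here, and two edges with the same ends give the same row. A graph $(V,E)$ with $\abs V\geq d+1$ satisfies
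\begin{equation}\label{eq:rank}
r(E)\leq d\abs V-D,
\end{equation}
and it is \emph{rigid} if equality holds, that is, if its space of infinitesimal motions has dimension $D$.

The following three operations preserve rigidity \cite{TW,Whi}.\\
\emph{Vertex addition:} join a new vertex to $d$ existing vertices.\\
\emph{Edge splitting:} delete an edge $xy$, and join a new vertex to $d+1$ existing vertices that include $x$ and $y$.\\
\emph{Gluing:} take the union of two rigid graphs sharing at least $d$ vertices.

In $\R^2$, Laman's theorem \cite{Lam} states that an edge set is independent if and only if every set $Y$ of at least two vertices spans at most $2\abs Y-3$ of its edges. We also use the defect form of Rado's theorem, which holds in every matroid.

\begin{thm}[Rado \cite{Rad}; see {\cite[Section 11.2]{Oxl}}]\label{thm:rado}
Let $A_1,\dots,A_s$ be non-empty finite sets of edges. The largest rank of a set $\{e_1,\dots,e_s\}$ with $e_i\in A_i$ for all $i$ is
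\[
\min_{J\subseteq\{1,\dots,s\}}\Big(r\Big(\bigcup_{i\in J}A_i\Big)+s-\abs J\Big).
\]
\end{thm}

\subsection{Persistence}

A \emph{reduction} of a directed graph $G=(V,E)$ is a spanning subgraph in which each vertex $v$ keeps $\min(d,d^+(v))$ of its $d^+(v)$ outgoing edges. We work entirely with the following criterion, which may be taken as the definition of persistence.

\begin{thm}[\cite{HADB,YHFAB}; see {\cite[Theorem 4]{HYFA}}]\label{thm:crit}
A directed graph is persistent if and only if all its reductions are rigid.
\end{thm}

A vertex $v$ has $\max(0,d-d^+(v))$ DOFs, and it is \emph{overloaded} if $d^+(v)>d$. We write $f(G)$ for the total number of DOFs. A persistent graph has $m(G)=D-f(G)$ missing DOFs.

We need to extend this last quantity to graphs that are not persistent. Call a set of edges \emph{admissible} if at most $d$ of them leave each vertex, and define the \emph{excess} of $G$ by
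\[
\nu(G)=\max\{\abs F-r(F): F\subseteq E\text{ admissible}\}.
\]

\begin{prop}\label{prop:nu}
The excess does not increase when passing to a subgraph, and it is additive over disjoint unions. If $G$ is persistent, then $\nu(G)=m(G)\leq D$.
\end{prop}

\begin{proof}
The first claim is immediate, and the second holds because the rank is additive over disjoint unions. Since $\abs F-r(F)$ does not decrease when $F$ grows, the maximum is attained by a reduction. A reduction has $d\abs V-f(G)$ edges, and its rank is $d\abs V-D$ when $G$ is persistent.
\end{proof}

\section{Merging with Released Agents}\label{sec:release}

\subsection{A criterion}

For a set $X$ of agents, let $G\ominus X$ be the graph obtained from $G$ by deleting all edges that leave an agent of $X$. No vertex is deleted. Given disjoint persistent formations $G_1,\dots,G_N$, their \emph{release number} $\rho(G_1,\dots,G_N)$ is the smallest size of a set $X$ such that
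\[
(G_1\cup\dots\cup G_N)\ominus X
\]
is a subgraph of a persistent graph. Thus we count only the agents that give up a constraint. Edges may be added anywhere at no cost, and so may spare agents. We write $\rho_0$ for the same minimum when spare agents are forbidden, so that $\rho\leq\rho_0$. A collection that can be merged in the sense of \cite{HYFA} has $\rho_0=0$.

A lower bound on $\rho$ is also a lower bound on the number of edges that have to be deleted, reversed or redirected, as each such change concerns the constraints of one agent.

\begin{thm}\label{thm:ext}
A directed graph $G$ with at least $d+1$ vertices is a subgraph of a persistent graph if and only if $\nu(G)\leq D$. Consequently,
\begin{equation}\label{eq:rho}
\rho(G_1,\dots,G_N)=\min\Big\{\abs X:\ \sum_{i=1}^N\nu(G_i\ominus X)\leq D\Big\}.
\end{equation}
\end{thm}

The proof relies on a small gadget, which is also the building block of our examples. Let $Q=\{u,q_1,\dots,q_t\}$ be a set of $t+1\geq d+1$ agents, and let $\ell=t-d+1$. A \emph{chain from $u$ over $Q$} consists of $\ell$ new agents $w_1,\dots,w_\ell$, called \emph{relays}, and of the following edges, where $w_0=u$ and $w_{\ell+1}=q_t$:
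\[
w_i\to w_{i+1}\quad(0\leq i\leq\ell),\qquad
w_i\to q_j\quad(1\leq i\leq\ell,\ i\leq j\leq i+d-2).
\]
A chain has $d\ell+1$ edges, of which one leaves $u$ and $d$ leave each relay. Each relay has $d+1$ distinct neighbors. Since $d\geq2$, every agent of $Q$ is adjacent to a relay. Different chains always have disjoint sets of relays. The next lemma says that a chain can stand in for any one edge inside $Q$.

\begin{lem}\label{lem:chain}
Let $H$ be a graph whose vertex set contains $Q$, and let $x,y\in Q$ be distinct. If $H+xy$ is rigid, then so is the union of $H$ and a chain over $Q$.
\end{lem}

\begin{proof}
Neighbors are understood in the chain. Exchanging $x$ and $y$ if necessary, choose $1\leq a\leq b\leq\ell$ such that $x$ is a neighbor of $w_a$, $y$ is a neighbor of $w_b$, and $b-a$ is minimal. Start from $H+xy$. Insert $w_1,\dots,w_{a-1}$ in this order, joining $w_i$ to all its neighbors but $w_{i+1}$. Then insert $w_\ell,\dots,w_{b+1}$ in this order, joining $w_i$ to all its neighbors but $w_{i-1}$. These steps are vertex additions.

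Call $xy$ the temporary edge. For $i=a,\dots,b-1$, delete the temporary edge and join $w_i$ to $y$ and to all its neighbors but $w_{i+1}$. By the minimality of $b-a$ these are $d+1$ distinct vertices, and they include both ends of the deleted edge. The step is thus an edge splitting, after which $w_iy$ becomes the temporary edge. A last edge splitting deletes the temporary edge and joins $w_b$ to its $d+1$ neighbors. The result is the union of $H$ and the chain.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ext}]
The condition is necessary by Proposition \ref{prop:nu}. Suppose that $G=(V,E)$ has $\nu(G)\leq D$, and let $f=f(G)$. For each DOF of each agent $u$, add one chain from $u$ over $V$. A reduction of the new graph is the union of these $f$ chains and a reduction $H$ of $G$. Since $H$ has $d\abs V-f$ edges, its rank is at least $d\abs V-D-f$, so it can be made rigid by adding $f$ edges. By Lemma \ref{lem:chain}, these edges can be replaced one after the other by the chains. The new graph is therefore persistent. Formula \eqref{eq:rho} follows from the additivity of $\nu$.
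\end{proof}

In view of \eqref{eq:rho}, we say that releasing $X$ \emph{recovers} $m(G)-\nu(G\ominus X)$ DOFs of a persistent formation $G$.

\subsection{Building persistent graphs}

A \emph{scheme} on a finite set $U$ of at least $d+1$ agents gives each $u\in U$ a finite list of \emph{entries}. An entry of $u$ is a set $Q$ with $u\in Q\subseteq U$ and $\abs Q\geq d+1$, and we say that $u$ \emph{owns} it. A set may be listed several times, and its occurrences are distinct entries. The \emph{graph of the scheme} is obtained from $U$ by adding, for each entry $Q$ of each agent $u$, a chain from $u$ over $Q$. The out-degree of $u$ is then the length of its list, and no two edges have the same ends.

A family $J$ of entries is \emph{admissible} if each agent $u$ owns a number $o_J(u)\leq d$ of them. Let $Y(J)$ be the union of the entries of $J$, and $K(J)$ the union of the complete graphs on these entries. Since an entry contains its owner, we have
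\begin{equation}\label{eq:delta}
\delta(J):=d\abs{Y(J)}-\abs J=\sum_{u\in Y(J)}\big(d-o_J(u)\big),
\end{equation}
and all terms of the sum are nonnegative when $J$ is admissible.

\begin{prop}\label{prop:scheme}
Let $G$ be the graph of a scheme, with $f=f(G)\leq D$.\\
(i) Suppose that for every non-empty admissible family $J$, there is an integer $p$ such that $Y(J)$ is covered by $p$ rigid subgraphs of $K(J)$ and
\[
\delta(J)\geq(p-1)D+f.
\]
Then $G$ is persistent.\\
(ii) Let $J$ be a non-empty admissible family. If $X$ contains no agent of $Y(J)$ and no relay of the chains of $J$, then $\nu(G\ominus X)\geq D-\delta(J)$.
\end{prop}

\begin{proof}
(i) Consider a reduction of $G$, and let $J_0$ be the family of entries whose chains keep their first edge. It is admissible and has $d\abs U-f$ members. Let $J\subseteq J_0$ be non-empty. An infinitesimal motion of $K(J)$ is determined by its restrictions to the $p$ rigid subgraphs, so these motions form a space of dimension at most $pD$. Hence $r(K(J))\geq d\abs{Y(J)}-pD$, and
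\[
r(K(J))+\abs{J_0}-\abs J\ \geq\ \delta(J)-pD+d\abs U-f\ \geq\ d\abs U-D.
\]
The left-hand side is also at least $d\abs U-D$ for $J=\varnothing$, since $f\leq D$. By Theorem \ref{thm:rado}, one can pick an edge inside each entry of $J_0$ so as to obtain a rigid graph on $U$. By Lemma \ref{lem:chain}, these edges can be replaced by the chains of $J_0$. Each remaining chain has lost only its first edge, and its relays can be inserted by vertex additions in the order $w_\ell,\dots,w_1$. The reduction is thus rigid.

(ii) Suppose that the chains of $J$ have $R$ relays in all. Their $dR+\abs J$ edges form an admissible set in $G\ominus X$. By \eqref{eq:rank}, its rank is at most $d(R+\abs{Y(J)})-D$.
\end{proof}

\section{Merging Formations of Bounded Degree}\label{sec:linear}

We begin with the case $d=1$, for comparison. On the line, rigidity is connectivity. A persistent graph then has no two vertex-disjoint directed cycles, since they would lie in different components of some reduction. McCuaig \cite{McC} proved that in a directed graph without two vertex-disjoint directed cycles, some set of at most three vertices meets all directed cycles. Release such a set in each of $G_2,\dots,G_N$, and give each of their agents that is left without outgoing edge one edge to $G_1$. In every reduction, each of their agents has a directed path to $G_1$, so the merged graph is persistent. Hence $\rho_0\leq3(N-1)$ on the line. Nothing of this kind holds in higher dimensions.

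\begin{thm}\label{thm:linear}
For every $d\geq2$ there are positive constants $c$, $C$ and $n_0$ such that, for all $n\geq n_0$ and $m\in\{0,\dots,D\}$, there is a persistent graph $G(n,m)$ in $\R^d$ with the following properties.\\
(i) It has $n$ agents and $m$ missing DOFs.\\
(ii) Its out-degrees are at most $d+1$ and its in-degrees at most $C$.\\
(iii) $\nu(G(n,m)\ominus X)=m$ for every set $X$ of at most $cn$ agents.\\
Consequently, whenever $m_1+\dots+m_N>D$, disjoint copies of these graphs satisfy
\[
\rho\big(G(n,m_1),\dots,G(n,m_N)\big)>cn.
\]
\end{thm}

The formation must contain subgraphs of excess $m$ that avoid any given small set of agents, and yet these subgraphs must never combine into a larger excess. We first arrange this in a purely combinatorial setting.

A \emph{network} is a loopless directed graph whose vertices, called nodes, are of two types. An \textsc{and} node has one or two successors, and an \textsc{or} node has two. A non-empty set $P$ of nodes is \emph{closed} if it contains all successors of each of its \textsc{and} nodes, and at least one successor of each of its \textsc{or} nodes. The following lemma is proved in the Appendix.

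\begin{lem}\label{lem:network}
For every sufficiently large $s$ there is a network with $O(s)$ nodes, in-degrees bounded by an absolute constant, and $s$ \emph{marked} \textsc{and} nodes $z_1,\dots,z_s$, such that:\\
(a) Any two closed sets intersect.\\
(b) Every closed set contains a marked node.\\
(c) For every set $W$ of at most $s/20$ nodes, there is a closed set that is disjoint from $W$ and contains exactly one marked node.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
Take the network of Lemma \ref{lem:network}. Replace each node $x$ by a \emph{block} $B_x$ of $D$ agents, and write $B_P=\bigcup_{x\in P}B_x$ for a set $P$ of nodes. We define a scheme on the union of the blocks.
\begin{itemize}
\item If $x$ is an \textsc{and} node with set of successors $S$, each agent of $B_x$ owns $d$ copies of $B_x\cup B_S$.
\item If $x$ is an \textsc{or} node with successors $y$ and $y'$, each agent of $B_x$ owns $d-1$ copies of $B_x$, one copy of $B_x\cup B_y$ and one copy of $B_x\cup B_{y'}$.
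\item We then select $D-m$ \emph{special} agents in each block $B_{z_i}$. If $i<s$, one entry of each of them is replaced by $B_{z_i}\cup B_{z_{i+1}}$. If $i=s$, one entry of each of them is deleted.
\end{itemize}
Let $G$ be the graph of this scheme. Its only DOFs are those of the special agents of $B_{z_s}$, so $f(G)=D-m$. Its out-degrees are at most $d+1$. Every entry has at most $3D$ agents, and every agent lies in a bounded number of entries. Hence $G$ has bounded in-degree and at most $C's$ agents, where $C'$ depends only on $d$.

We check the hypothesis of Proposition \ref{prop:scheme}(i). Let $J$ be a non-empty admissible family. Entries are unions of blocks, so two entries that meet share at least $D>d$ agents. By gluing, the connected components of $K(J)$ are rigid. Their vertex sets are $B_{P_1},\dots,B_{P_p}$ for some disjoint sets of nodes $P_1,\dots,P_p$. Let $\delta_t$ be the contribution of $B_{P_t}$ to the sum in \eqref{eq:delta}. Note that every entry of $J$ owned by an agent of $B_{P_t}$ is contained in $B_{P_t}$.

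Suppose that $P_t$ is not closed. Then it contains a node $x$ that is either an \textsc{and} node with a successor outside $P_t$, or an \textsc{or} node with both successors outside $P_t$. In the first case, each agent of $B_x$ has at most $d$ entries, of which at least $d-1\geq1$ are not contained in $B_{P_t}$. In the second case it has $d+1$ entries, of which two are not contained in $B_{P_t}$. In both cases $o_J(u)\leq d-1$ for all $u\in B_x$, so $\delta_t\geq D$.

Suppose that $P_t$ is closed. By (b), there is a largest $i$ with $z_i\in P_t$. Each special agent of $B_{z_i}$ then has only $d-1$ entries contained in $B_{P_t}$, so $\delta_t\geq D-m$.

By (a), at most one of the sets $P_t$ is closed. Therefore $\delta(J)\geq(p-1)D+(D-m)$, and $G$ is persistent with $m$ missing DOFs.

Let now $X$ be a set of at most $s/20$ agents. Assign each agent of $B_x$, and each relay of a chain from an agent of $B_x$, to the node $x$. Let $W$ be the set of nodes to which the agents of $X$ are assigned, and let $P$ be the closed set given by (c). Each agent of $B_P$ owns at least $d$ entries contained in $B_P$, except for the $D-m$ special agents of the unique marked node of $P$, which own $d-1$. There is thus an admissible family $J$ with $Y(J)=B_P$ and $\delta(J)=D-m$. As $P\cap W=\varnothing$, Proposition \ref{prop:scheme}(ii) gives $\nu(G\ominus X)\geq m$.

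To obtain exactly $n$ agents, take $s=\lfloor n/C'\rfloor$, order the agents of $G$, and append new agents one at a time, each with edges to the $d$ agents that precede it. This preserves persistence, the number of DOFs, the boundedness of the degrees and the lower bound on the excess. The reverse inequality in (iii) follows from Proposition \ref{prop:nu}. We can take $c=1/(40C')$, and the last claim follows from \eqref{eq:rho}.
\end{proof}

For a fixed number of formations the order of this bound is optimal, since there are only $Nn$ agents. The out-degree $d+1$ is optimal too, as the case $k_1=0$ of Theorem \ref{thm:sharp} below shows. Finally, no agent of $G(n,m)$ has out-degree 0. In $\R^3$ these formations are therefore structurally persistent in the sense of \cite{YHFAB}, and their behavior is unrelated to the exceptional pairs of \cite{HYFA}, which involve leaders.

\section{Merging Formations with Few Overloaded Agents}\label{sec:sharp}

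We now drop the bounds on the degrees, and measure a formation by its number of overloaded agents. Let $\gamma=D(dD+1)$.

\begin{thm}\label{thm:sharp}
Let $d\geq2$, let $k_1\geq\dots\geq k_N\geq0$ be integers, and let $k^*=k_2+\dots+k_N$. Consider collections of disjoint persistent formations $G_1,\dots,G_N$ in $\R^d$ in which $G_i$ has at most $k_i$ overloaded agents.\\
(i) Every such collection satisfies
\[
\rho\leq\frac{D}{D+1}\,k^*+(D+1)(N-1).
\]
(ii) Every such collection satisfies $\rho_0\leq\frac34k^*+4(N-1)$ if $d=2$, and $\rho_0\leq k^*+7(N-1)$ if $d=3$.\\
(iii) Some such collection satisfies
\[
\rho_0\geq\rho\geq\frac{D}{D+1}\,k^*-\gamma N.
\]
\end{thm}

\subsection{Upper bounds}

The following lemma shows that a fixed fraction of the overloaded agents can always be left alone.

\begin{lem}\label{lem:upper}
Let $G$ be persistent, with $m$ missing DOFs and $k$ overloaded agents. There is a set $X$ with $\nu(G\ominus X)=0$ and $\abs X\leq\lceil\frac{m}{m+1}k\rceil+m$.
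\end{lem}

\begin{proof}
Let $F$ be the set of edges leaving agents that are not overloaded, and let $F_0$ be a maximal independent subset of $F$. As $F$ is admissible, $\abs{F\setminus F_0}\leq\nu(G)=m$. Partition the overloaded agents into $m+1$ classes $S_0,\dots,S_m$ of size at least $\lfloor k/(m+1)\rfloor$.

Suppose that for every $t$ there is an admissible set $F_t'$ of edges leaving agents of $S_t$ such that $F_0\cup F_t'$ is dependent. Then $F_t'$ raises the rank of $F_0$, and hence that of any set containing $F_0$, by at most $\abs{F_t'}-1$. The size of the admissible set $F_0\cup F_0'\cup\dots\cup F_m'$ thus exceeds its rank by at least $m+1$, which contradicts $\nu(G)=m$.

So for some $t$ there is no such set. Let $X$ consist of the overloaded agents outside $S_t$ and the tails of the edges of $F\setminus F_0$. An admissible set of $G\ominus X$ consists of edges of $F_0$ and edges leaving agents of $S_t$, and it is therefore independent.
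\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(i) and (ii)]
Leave $G_1$ untouched, and release in each other $G_i$ the set $X_i$ given by Lemma \ref{lem:upper}. The remaining total excess is $m(G_1)\leq D$, and $\abs{X_i}\leq\frac D{D+1}k_i+D+1$. Part (i) follows from \eqref{eq:rho}.

Let $d=2$. Add to $X_i$ the agents of $G_i$ that have a DOF. There are at most $3-m(G_i)$ of them, so that still $\abs{X_i}\leq\frac34k_i+4$. Fix two agents $a,b$ of $G_1$, and replace the outgoing edges of each agent of $X_2\cup\dots\cup X_N$ by edges to $a$ and $b$. Consider a reduction of the merged graph. For $i\geq2$, let $V_i$ be the vertex set of $G_i$, and let $L_i$ be the graph on $V_i\cup\{a,b\}$ formed by $ab$ and the edges of the reduction that leave agents of $V_i$. Exactly two edges leave each of these agents, so $L_i$ has $2(\abs{V_i}+2)-3$ edges.

We verify Laman's condition in $L_i$ for a set $Y$ of at least two vertices. If $Y\subseteq V_i$, it holds because $\nu(G_i\ominus X_i)=0$. If $Y$ contains $a$ and $b$, it spans at most $2(\abs Y-2)+1$ edges. Suppose that $Y$ contains exactly one of them, say $a$. If $Y$ meets $X_i$, then one edge leaves $Y$ for $b$, and $Y$ spans at most $2(\abs Y-1)-1$ edges. Otherwise $a$ has no neighbor in $Y$, and the condition follows from the first case or is trivial. Hence $L_i$ is rigid. The reduction of $G_1$ is rigid too, and we can glue all the $L_i$ to it along $\{a,b\}$. The added edge $ab$ can then be dropped, since it depends on the edges of the reduction of $G_1$. The merged graph is thus persistent.

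Let $d=3$. For $i\geq2$, let $H_i$ be a minimally rigid spanning subgraph of a reduction of $G_i$. It is obtained by releasing at most $k_i+6$ agents, and it is persistent with six DOFs. If these lie on two agents $u,v$ only, then both have out-degree 0 and they are not adjacent. In that case add the edge $u\to v$ and delete another edge of the unique circuit that it creates. This costs one more release, and gives a rigid graph with out-degrees at most 3 whose six DOFs lie on three agents. By \cite[Proposition 8]{HYFA}, two persistent graphs in $\R^3$ with at least three vertices each can be merged by adding edges if they have at least six DOFs in total, located on more than two vertices. We can therefore merge $H_2,\dots,H_N$ with $G_1$ one after the other.
\end{proof}

\subsection{Lower bound}

The next construction shows that Lemma \ref{lem:upper} is sharp for every $m$, up to an additive constant. It also shows that each single DOF can cost about $k/(m+1)$ releases, so that nothing is gained by spreading the releases over all the formations.

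\begin{prop}\label{prop:lower}
For all $m\in\{1,\dots,D\}$ and $k\geq0$, there is a persistent graph $G$ with $m$ missing DOFs and at most $k$ overloaded agents such that every set $X$ of agents satisfies
\[
\abs X\geq\frac{m-\nu(G\ominus X)}{m+1}\,k-\gamma.
\]
\end{prop}

\begin{proof}
Let $S$ be a set of $k$ agents, and let $h=\lceil k/(m+1)\rceil+dD$. For each $j\in\{1,\dots,m\}$ and each $A\subseteq S$ with $\abs A=jh$, create $k+1$ \emph{teams} of \emph{level} $j$ and \emph{core} $A$. Each of them is a set $T=A\cup Z_T$, where $Z_T$ consists of $D-j$ new agents that belong to no other team. These $k+1$ teams are regarded as distinct even if $j=D$. Let $U$ consist of $S$, all the sets $Z_T$, and $D$ further agents. We define a scheme on $U$.
\begin{itemize}
\item An agent of $S$ owns $d$ copies of $U$, and $d$ copies of each team that contains it.
\item An agent of $Z_T$ owns one copy of $U$ and $d-1$ copies of $T$.
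\item Of the $D$ further agents, $m$ own $d$ copies of $U$, and $D-m$ own $d-1$ copies of $U$.
\end{itemize}
The graph $G$ of this scheme has $f(G)=D-m$, and only agents of $S$ can be overloaded.

Let $J$ be a non-empty admissible family. If $J$ contains a copy of $U$, then $K(J)$ is complete and $\delta(J)\geq D-m$, so the hypothesis of Proposition \ref{prop:scheme}(i) holds with $p=1$. Otherwise, among the teams that occur in $J$, choose a maximal family $T_1,\dots,T_p$ in which any two share fewer than $d$ agents. Every other team occurring in $J$ shares at least $d$ agents with some $T_t$. By gluing, $Y(J)$ is covered by $p$ rigid subgraphs of $K(J)$.

The levels $j_1,\dots,j_p$ of these teams add up to at most $m$. Indeed, there would otherwise be at most $m+1$ of them with total level at least $m+1$, and the union of their cores would be a subset of $S$ of size at least
\[
(m+1)h-\binom{m+1}2(d-1)>k.
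\]
The sets $Z_{T_t}$ are disjoint subsets of $Y(J)$, and each of their agents owns at most $d-1$ entries of $J$. By \eqref{eq:delta},
\[
\delta(J)\geq\sum_{t=1}^p(D-j_t)\geq pD-m=(p-1)D+f(G).
\]
Hence $G$ is persistent, with $m$ missing DOFs.

Let $X$ be a set of agents, and let $j=\nu(G\ominus X)+1$. The claimed inequality is trivial if $j>m$, so assume that $j\leq m$. Suppose that $\abs X\leq k-jh$. Then $S\setminus X$ contains a set $A$ of size $jh$. With each team $T$ of core $A$, associate $Z_T$ and the relays of the chains of all copies of $T$. These $k+1$ sets of agents are disjoint, so one of them avoids $X$. The family $J$ of all copies of the corresponding team is admissible and has $\delta(J)=D-j$. Proposition \ref{prop:scheme}(ii) gives $\nu(G\ominus X)\geq j$, a contradiction. Therefore
\[
\abs X>k-jh\geq\frac{m+1-j}{m+1}\,k-j(dD+1)\geq\frac{m-\nu(G\ominus X)}{m+1}\,k-\gamma.\qedhere
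\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(iii)]
Let $G_i$ be the graph of Proposition \ref{prop:lower} for $m=D$ and $k=k_i$. Let $X$ attain the minimum in \eqref{eq:rho}, and let $\nu_i=\nu(G_i\ominus X)$. Then $\sum_i\nu_ik_i\leq k_1\sum_i\nu_i\leq Dk_1$. Applying the proposition to the part of $X$ in each formation, we obtain
\[
\abs X\geq\sum_{i=1}^N\frac{D-\nu_i}{D+1}\,k_i-\gamma N\geq\frac{D}{D+1}\,k^*-\gamma N.\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:concl}

The condition of \cite{HYFA} on missing DOFs was obtained for formations that cannot be modified. We have seen that in every dimension $d\geq2$, there are formations of bounded degree for which it remains necessary until a constant fraction of the agents of some formation is released. When spare agents are available, the worst case is a fraction $D/(D+1)$ of the overloaded agents outside the formation that has the most of them, up to a constant per formation.

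Two questions are left open. For $d\geq3$, we do not know whether the constant $D/(D+1)$ can be attained without spare agents. We also do not know the best constant in terms of the total number of agents. For two planar formations of $n$ agents each, with $n$ large, the worst case lies between $cn$ and $\frac34n+4$, and the constant $c$ given by our construction is very small.

\appendix
\section*{Appendix}

We prove here Lemma \ref{lem:network}, using two known families of graphs.

The first is a family of expanders. Let $\Delta=256$, so that $2\sqrt{\Delta-1}<\Delta/8$. By Friedman's theorem \cite{Fri}, for every large $s$ there is a $\Delta$-regular graph $\Lambda$ on $\{1,\dots,s\}$ all of whose eigenvalues but the largest have absolute value at most $\Delta/8$. By the Alon--Chung inequality \cite{AC}, the subgraph of $\Lambda$ induced on a non-empty set $A$ has average degree at most
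\begin{equation}\label{eq:mix}
\Delta\Big(\frac{\abs A}s+\frac18\Big).
\end{equation}

The second is the family of maximally ST-robust graphs.

\begin{thm}[Blocki and Cinkoske {\cite[Theorem 3]{BC}}]\label{thm:BC}
For every $s\geq1$ there is an acyclic directed graph $M$ with $O(s)$ nodes, bounded in-degree, $s$ inputs and $s$ outputs, with the following property. After the deletion of any $t\leq s$ nodes, there remain $s-t$ inputs and $s-t$ outputs such that each of these inputs has a directed path to each of these outputs.
\end{thm}

We may assume that the outputs are exactly the sinks of $M$, and that all out-degrees are at most 2. To arrange this, attach a new sink to each output and make it the output instead. Discard the nodes that reach no output; no input is among them. Then replace each node with $q>2$ successors by a path of $q-1$ nodes of out-degree 2 that lead to these successors. As $M$ has $O(s)$ edges, the size remains $O(s)$, and the in-degrees remain bounded. The property in Theorem \ref{thm:BC} is kept, because deleting a new node destroys no more paths than deleting the node from which it came. Let $x_1,\dots,x_s$ be the inputs and $z_1,\dots,z_s$ the outputs, which will be the marked nodes.

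The network consists of $M$, of nodes $a_1,\dots,a_s$, and of the gates of formulas $\Phi_1,\dots,\Phi_s$. The formula $\Phi_v$ has as variables the nodes $a_w$ for the $\Delta$ neighbors $w$ of $v$ in $\Lambda$. It states that at least $3\Delta/4$ of them are true, and is written in disjunctive normal form, without negations, using binary \textsc{and} and \textsc{or} gates. The types and successors are as follows.
\begin{itemize}
\item A gate has its own type, and its successors are its two arguments.
\item The node $a_v$ is an \textsc{and} node. Its successors are $x_v$ and the top gate of $\Phi_v$.
\item A node of $M$ that is not an output keeps its successors. It is an \textsc{or} node if it has two of them, and an \textsc{and} node otherwise.
\item The output $z_v$ is an \textsc{and} node with the single successor $a_v$.
\end{itemize}
The formulas have constant size, so the network has $O(s)$ nodes and bounded in-degree.

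Let $P$ be a closed set, and let $A=\{v:a_v\in P\}$. Every node of $P$ has a successor in $P$, and every directed cycle of the network passes through some $a_v$. So $A$ is not empty. For $v\in A$ we have $x_v\in P$, and by following successors in $P$ from $x_v$ we arrive at an output. This proves (b).

Give the value true to the nodes $a_w$ with $w\in A$, and false to the others. By induction on the depth, every gate that belongs to $P$ evaluates to true. In particular $\Phi_v$ is true for $v\in A$, so every vertex of $A$ has at least $3\Delta/4$ neighbors in $A$. By \eqref{eq:mix}, $\abs A\geq5s/8$. Two such sets intersect, which proves (a).

To prove (c), let $W$ be a set of at most $s/20$ nodes, $t$ of which lie in $M$. By Theorem \ref{thm:BC}, there are sets $I$ and $O$ of $s-t$ indices each such that $M-W$ contains a path from $x_v$ to $z_w$ for all $v\in I$ and $w\in O$. Let $B_0$ be the set of indices $v$ such that $v\notin I$, or $W$ contains $a_v$ or a gate of $\Phi_v$. Then $\abs{B_0}\leq\abs W\leq s/20$.

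Start from $B=B_0$, and as long as some vertex outside $B$ has more than $\Delta/4$ neighbors in $B$, add it to $B$. Nothing is added if $B_0$ is empty. Otherwise the process stops after fewer than $\abs{B_0}$ steps. Indeed, after $\abs{B_0}$ steps the set $B$ would have $2\abs{B_0}\leq s/10$ vertices and span more than $\abs{B_0}\Delta/4$ edges. Its average degree would exceed $\Delta/4$, which contradicts \eqref{eq:mix} since $\frac1{10}+\frac18<\frac14$.

The complement $A$ of the final set $B$ thus has at least $9s/10$ vertices, each with at least $3\Delta/4$ neighbors in $A$. As $\abs O\geq19s/20$, we can choose $w\in A\cap O$. Give the value true exactly to the nodes $a_v$ with $v\in A$. Let $P$ contain, for each $v\in A$, the node $a_v$, the gates of $\Phi_v$ that evaluate to true, and the nodes of one path from $x_v$ to $z_w$ in $M-W$.

For $v\in A$, both successors of $a_v$ are in $P$, because $\Phi_v$ is true. A true \textsc{and} gate has two true arguments, and a true \textsc{or} gate has at least one. Every node of a chosen path other than $z_w$ has a successor on that path, and the successor $a_w$ of $z_w$ is in $P$. Hence $P$ is closed. It avoids $W$ because $A\cap B_0=\varnothing$. Its only marked node is $z_w$, because the outputs are sinks of $M$. This proves (c). \qed

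\begin{thebibliography}{99}

\bibitem{AC} N. Alon and F.R.K. Chung, Explicit construction of linear sized tolerant networks, \emph{Discrete Math.} 72 (1988), 15--19.

\bibitem{BC} J. Blocki and M. Cinkoske, A new connection between node and edge depth robust graphs, \emph{Proc. ITCS 2021}, LIPIcs, Article 69; arXiv:1910.08920.

\bibitem{FHNS} M. Florian, S. Henningsen, C. Ndolo and B. Scheuermann, The sum of its parts: analysis of federated Byzantine agreement systems, arXiv:2002.08101.

\bibitem{Fri} J. Friedman, A proof of Alon's second eigenvalue conjecture and related problems, \emph{Mem. Amer. Math. Soc.} 195 (2008), no. 910.

\bibitem{HADB} J.M. Hendrickx, B.D.O. Anderson, J.-C. Delvenne and V.D. Blondel, Directed graphs for the analysis of rigidity and persistence in autonomous agent systems, \emph{Int. J. Robust Nonlinear Control} 17 (2007), 960--981.

\bibitem{HFYAB} J.M. Hendrickx, B. Fidan, C. Yu, B.D.O. Anderson and V.D. Blondel, Formation reorganization by primitive operations on directed graphs, \emph{IEEE Trans. Automat. Control} 53 (2008), 968--979.

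\bibitem{HYFA} J.M. Hendrickx, C. Yu, B. Fidan and B.D.O. Anderson, Rigidity and persistence for ensuring shape maintenance of multiagent meta formations (ext'd version), arXiv:0710.2659 (2007).

\bibitem{Lam} G. Laman, On graphs and rigidity of plane skeletal structures, \emph{J. Engrg. Math.} 4 (1970), 331--340.

\bibitem{Maz} D. Mazi\`eres, The Stellar consensus protocol: a federated model for internet-level consensus, Stellar Development Foundation, 2015.

\bibitem{McC} W. McCuaig, Intercyclic digraphs, in \emph{Graph Structure Theory}, Contemp. Math. 147 (1993), 203--245.

\bibitem{Oxl} J. Oxley, \emph{Matroid Theory}, 2nd ed., Oxford University Press, 2011.

\bibitem{Rad} R. Rado, A theorem on independence relations, \emph{Quart. J. Math.} 13 (1942), 83--89.

\bibitem{Sch} G. Schnitger, On depth-reduction and grates, \emph{Proc. 24th FOCS} (1983), 323--328.

\bibitem{TW} T.-S. Tay and W. Whiteley, Generating isostatic frameworks, \emph{Structural Topology} 11 (1985), 21--69.

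\bibitem{Upf} E. Upfal, Tolerating a linear number of faults in networks of bounded degree, \emph{Inform. and Comput.} 115 (1994), 312--320.

\bibitem{Whi} W. Whiteley, Some matroids from discrete applied geometry, in \emph{Matroid Theory}, Contemp. Math. 197 (1996), 171--311.

\bibitem{YHFAB} C. Yu, J.M. Hendrickx, B. Fidan, B.D.O. Anderson and V.D. Blondel, Three and higher dimensional autonomous formations: rigidity, persistence and structural persistence, \emph{Automatica} 43 (2007), 387--402.

\end{thebibliography}

\end{document}
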